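# The Best Possible Risk of Multi-Task Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the risk of multi-task averaging (MTA) can be made by the choice of its task similarity matrix. For $T$ bounded means in $\mathbb R^d$, the worst-case total risk of the best matrix has order $T^{d/(d+4)}$ for $d\le3$, $\sqrt{T\log T}$ for $d=4$, and $T^{1-2/d}$ for $d\ge5$. These rates are attained by a graph built from optimal transport, whose whole spectrum we bound without any assumption on the point set. For scalar means we also find the exact constant, $\frac54(16\pi/27)^{2/5}$.

## 1 Introduction

Multi-task averaging (Feldman, Gupta and Frigyik, 2011) estimates $T$ means by smoothing their sample averages over a graph with similarity matrix $A$. For two tasks, Feldman et al. show that the best similarity is $2/(\mu_1-\mu_2)^2$. They regard the optimization as intractable for more tasks. To illustrate how well MTA could perform, they apply the two-task formula to every pair of true means.

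This paper asks for the actual limit: *if $A$ is chosen with full knowledge of the means, how much risk remains?* The answer isolates the error that is due to the MTA formulation from the error that is due to a poor choice of graph.

For means in $[-1,1]$ observed with unit variance, the sample averages have total risk $T$. The pairwise oracle can also have risk of order $T$, and no rescaling brings its worst case below order $T^{1/3}$. We show that the best graph has worst-case risk asymptotic to $1.60\ldots\times T^{1/5}$. For vector means we find the order of the risk for every dimension, number of tasks and noise level.

Section 2 defines the problem, and Section 3 discusses related work. Section 4 states the main results. Section 5 compares them with the pairwise oracle. Section 6 applies the same graph to known task features, where no oracle is needed.

## 2 Oracle Multi-Task Averaging

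**Table 1: Key Notation**

| Symbol | Meaning |
|---|---|
| $\bar Y_t,\ \mu_t\in\mathbb R^d$ | sample average and mean of task $t$ |
| $\Sigma$ | diagonal matrix with $\Sigma_{tt}=E\lvert\bar Y_t-\mu_t\rvert^2\in(0,\infty)$ |
| $n=\sum_t1/\Sigma_{tt}$ | total precision |
| $w_t=1/(n\Sigma_{tt})$ | weight of task $t$ |
| $\langle f,g\rangle=\sum_tw_t\bar f_t\cdot g_t$ | weighted inner product, with norm $\lVert\cdot\rVert$ |
| $L(A)$ | graph Laplacian of $A$ |
| $Q=[-1,1]^d$ | constraint set for the means |

The $\bar Y_t$ are independent, and we make no further distributional assumption. Means in $[b_l,b_u]^d$ can be rescaled to $Q$, which multiplies $n$ by $(b_u-b_l)^2/4$.

The MTA objective depends only on the symmetric part of $A$, so we take $A$ symmetric and non-negative. The MTA estimate is $Y^*=W\bar Y$, where
$$W=(I+\mathcal L)^{-1},\qquad \mathcal L=\tfrac{\gamma}{T}\Sigma L(A),\qquad\gamma>0 .$$
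With edge weights $B=\gamma A/(Tn)$,
$$(\mathcal Lf)_t=\frac1{w_t}\sum_sB_{ts}(f_t-f_s),\qquad \mathcal E(f,g):=\langle f,\mathcal Lg\rangle=\sum_{r<s}B_{rs}\overline{(f_r-f_s)}\cdot(g_r-g_s).\tag{1}$$
Thus $W$ is self-adjoint for $\langle\cdot,\cdot\rangle$, with eigenvalues in $(0,1]$. It is also right-stochastic (Feldman et al., 2011).

As in the MTA objective, we divide each squared error by the variance of its task. Since $w_tW_{ts}=w_sW_{st}$, the risk is
$$R(\mu,A)=\sum_t\frac{E|Y^*_t-\mu_t|^2}{\Sigma_{tt}}=n\|\mu-W\mu\|^2+\operatorname{tr}W^2.\tag{2}$$
For equal variances this is the risk of Feldman et al., in units of the common variance. Our subject is the *oracle risk*
$$R^*(\mu)=\inf_AR(\mu,A).$$

## 3 Related Work

### 3.1 Choosing Task Similarities

Feldman et al. (2011, 2014) optimize $A$ for two tasks and, for general $T$, among constant matrices. Martínez-Rego and Pontil (2013) cluster the tasks. Blanchard, Fermanian and Marienwald (2024) approach an oracle convex combination as the effective dimension grows. Chen and Liu (2017) tune the multiplier of a given Laplacian. We know of no published rate for the infimum over all graphs.

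### 3.2 Laplacian Smoothing

Dimension four appears in the analyses of grids by Sadhanala, Wang and Tibshirani (2016) and of neighborhood graphs by Green, Balakrishnan and Tibshirani (2021). It enters through the sum $\sum_j(1+\epsilon j^{2/d})^{-2}$, as it does here. Those works study particular graphs. Our lower bounds cover every graph, and our upper bounds cover every point set. Plane waves as trial functions, which we use for the lower bound, appear in Kröger (1992).

### 3.3 Optimal Transport

Our graph uses the power diagrams with prescribed cell masses of Aurenhammer, Hoffmann and Aronov (1998). Up to sign, its Laplacian is the Hessian in semi-discrete optimal transport (Kitagawa, Mérigot and Thibert, 2019). Its action on the coordinates is a weighted form of the linear precision property (Wardetzky et al., 2007), and resembles the Stein kernels of Fathi (2019).

Mérigot, Delalande and Chazal (2020) bound its first nonzero eigenvalue for a uniform source density. Delalande and Mérigot (2023) derive a related Poincaré inequality from the Brascamp–Lieb inequality. To reach all eigenvalues, we localize their idea to the pieces of a polytope approximation in the manner of Dudley (1974).

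### 3.4 Vibrating Strings

A weighted path is a string with point masses. Krein (1955) showed that point masses are extremal for individual eigenvalues. Eckhardt and Kostenko (2023) obtain spectral inequalities for strings from trace formulas, and Lemma 5 is proved by a method of that general kind. We have not found its inequality in the literature.

## 4 Oracle MTA Theory

We first construct a graph and then show that no other graph has a better worst-case rate. The appendices contain the proofs. Constants $c_d,C_d>0$ depend only on $d$, and $c,C>0$ are absolute.

### 4.1 The Transport Graph

By (2), a good Laplacian nearly annihilates $\mu$ and yet has few small eigenvalues. The following graph does both.

Let $x_1,\dots,x_K\in Q$ be distinct points with positive weights $w_i$ summing to one. Put on $Q$ the log-concave probability density
$$m(z)=\prod_{k=1}^d\cos^2(\pi z_k/2).$$
For $d=1$ this is the density of least Fisher information on the interval (see Bickel, 1981). Define
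$$\ell_i(z)=x_i\cdot z-y_i,\qquad \varphi=\max_i\ell_i,\qquad C_i=\{z\in Q:\ell_i(z)=\varphi(z)\},$$
with offsets $y_i$ chosen so that $\int_{C_i}m=w_i$. Such offsets exist: they minimize $\int_Q\varphi m+\sum_iw_iy_i$, which is differentiable, convex, and coercive modulo constants.

The *transport graph* has edge weights
$$B_{ij}=\frac1{|x_i-x_j|}\int_{C_i\cap C_j}m .$$
Integrals over faces use $(d-1)$-dimensional measure. Write $\mathcal L_x$ for the corresponding operator (1), and $0=\lambda_0\le\dots\le\lambda_{K-1}$ for its eigenvalues.

**Theorem 1.** *For all points and weights as above,*
$$\|\mathcal L_xx\|\le\pi\sqrt d\qquad\text{and}\qquad\lambda_j\ge\frac{j^{2/d}}{16ed}\quad(0\le j<K).$$

To obtain an estimator, assign each task a location $x_t\in Q$. Merge the tasks that share a location, adding their weights, and let $\Pi$ take weighted averages within these groups. For $\epsilon>0$, *transport MTA* is
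$$W_\epsilon=(I+\epsilon\mathcal L_x)^{-1}\Pi .$$
This is a limit of MTA matrices: put weight $\epsilon B_{ij}$ between representatives of the groups, and let the weights inside each group tend to infinity. Both $W_\epsilon$ and $I-W_\epsilon$ are contractions, and $x-W_\epsilon x=\epsilon W_\epsilon\mathcal L_xx$. Hence
$$R^*(\mu)\le n\big(\|\mu-x\|+\pi\sqrt d\,\epsilon\big)^2+\sum_{j<K}(1+\epsilon\lambda_j)^{-2}.\tag{3}$$

### 4.2 Oracle Risk for Arbitrary $d$

Define
$$V(\epsilon)=\sum_{0\le j<\min(T,\,\epsilon^{-d})}(1+\epsilon j^{2/d})^{-2},\qquad\Psi=\inf_{0<\epsilon\le1}\{n\epsilon^2+V(\epsilon)\}.$$

**Theorem 2.**

(i) *For all $T$, all $\Sigma$ and all $\mu\in Q^T$, we have $R^*(\mu)\le C_d\Psi$.*

(ii) *Suppose the variances are equal and the $\mu_t$ are independent and uniform on $Q$. For every $\eta\in(0,1)$, with probability at least $1-\eta$, we have $R^*(\mu)\ge c_d\,\eta\,\Psi$.*

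Thus uniformly drawn means are, up to constants, as hard as the worst ones.

**Corollary 3.** *Fix $d$ and the common variance. As $T\to\infty$,*
$$\sup_{\mu\in Q^T}R^*(\mu)\asymp\begin{cases}T^{d/(d+4)},&d\le3,\\ \sqrt{T\log T},&d=4,\\ T^{1-2/d},&d\ge5.\end{cases}$$

For comparison, pooling the tasks in the cells of a grid gives the larger exponent $d/(d+2)$.

### 4.3 The Exact Constant for Scalar Means

For $d=1$ the transport graph is a path through the sorted locations. In this case it attains the best worst-case constant as well as the best rate.

**Theorem 4.** *Let $d=1$ and $c_*=\frac54(16\pi/27)^{2/5}=1.60\ldots$*

(i) *For all $T$, all $\Sigma$ with $n\ge3$, and all $\mu\in[-1,1]^T$,*
$$R^*(\mu)\le c_*n^{1/5}+Cn^{1/10}\sqrt{\log n}.$$

(ii) *If the variances are equal, $n\to\infty$ and $T/n^{1/5}\to\infty$, then $\sup_\mu R^*(\mu)\sim c_*n^{1/5}$.*

The means that prove (ii) occupy an evenly spaced lattice with order $n^{1/5}$ sites, in proportions approaching $m$. The reason for the lattice is the following inequality.

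**Lemma 5.** *Consider a path with positive node weights $w_i$ and resistances $r_i=1/B_{i,i+1}$. Let $M=\sum_iw_i$ and $\Omega=\sum_ir_i$. Then*
$$\operatorname{tr}(I+\mathcal L)^{-2}\le1+\kappa\sqrt{M\Omega},\qquad\kappa=\sqrt{2/27}.$$

Both constants are optimal. The additive $1$ is forced by the zero eigenvalue. On a long uniform path with $w_ir_i=1/u$, the trace per node tends to
$$\Phi(u)=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{(1+u(2-2\cos\theta))^2}=\frac{1+2u}{(1+4u)^{3/2}}.\tag{4}$$
The ratio of the trace to $\sqrt{M\Omega}$ therefore tends to $\sqrt u\,\Phi(u)$. This equals $\kappa=0.272\ldots$ at $u=1/2$. The continuum limit $u\to\infty$ gives only $1/4$.

## 5 Performance of the Pairwise Oracle

The benchmark of Feldman et al. falls short of Theorem 4 by a power of $T$, even with the best $\gamma$.

**Proposition 6.** *Let $T\ge2$, $\Sigma=I$, $\mu_t=(2t-T-1)/T$, and $A_{rs}=2/(\mu_r-\mu_s)^2$ for $r\ne s$. Then $R(\mu,A)\ge cT$ for $\gamma=1$, and $R(\mu,A)\ge cT^{1/3}$ for every $\gamma$.*

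## 6 Application: Similarities from Task Features

Suppose the means are scalars, and each task has a known feature vector $x_t\in Q$. Transport MTA can then be computed from the features and variances alone.

**Proposition 7.** *Let $d\le3$ and $n\ge1$. Suppose $\mu_t=f(x_t)$, where $f$ is a difference of two convex 1-Lipschitz functions on $\mathbb R^d$. For every arrangement of the features, transport MTA with $\epsilon=n^{-2/(d+4)}$ satisfies*
$$\sum_tw_t\,E|Y^*_t-\mu_t|\le C_d\,n^{-2/(d+4)}.$$

Up to scaling, this class contains all $C^2$ functions on $Q$, for which $2/(d+4)$ is the classical optimal exponent (Stone, 1982). Here that exponent is reached by a first-order penalty with non-negative averaging weights, and with no condition on the design.

## 7 Summary

We found the worst-case oracle risk of MTA up to constants in every dimension, and with its exact constant for scalar means. One construction attains all of these bounds. The oracle uses the true means, so its risk describes the capacity of the MTA family and not the performance of a data-driven choice of $A$. Our lower bounds assume equal variances, and the exact constants for $d\ge2$ remain open.

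## Appendix A: Proof of Theorem 1

**The coordinates.** On the face $C_i\cap C_j$, the outer normal of $C_i$ is $(x_j-x_i)/|x_j-x_i|$. Since $m$ vanishes on $\partial Q$, the divergence theorem gives
$$w_i(\mathcal L_xx)_i=\sum_jB_{ij}(x_i-x_j)=-\int_{C_i}\nabla m .$$
By Cauchy–Schwarz on each cell, $\|\mathcal L_xx\|^2\le\int_Q|\nabla m|^2/m=\pi^2d$.

**A local Poincaré inequality.** Identify $g\in\mathbb R^K$ with the function equal to $g_i$ on $C_i$. For a weight $\rho$, put
$$\mathcal E_\rho(g)=\sum_{i<j}\frac{(g_i-g_j)^2}{|x_i-x_j|}\int_{C_i\cap C_j}\rho .$$
Let $U\subset Q$ be open and convex. Suppose $0\le\varphi-\ell\le h$ on $U$ for some affine $\ell$ and some $h>0$. We claim that
$$\min_{a\in\mathbb R}\int_U(g-a)^2m\le eh\,\mathcal E_{m1_U}(g).\tag{5}$$

By exhaustion from within, it suffices to treat compact convex $U$ with nonempty interior. Set $\rho=1_Ue^{-(\varphi-\ell)/h}m$, and shift $g$ so that $\int g\rho=0$. Let
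$$\varphi_s=\max_i(\ell_i+sg_i),\qquad Z(s)=\int_Ue^{-(\varphi_s-\ell)/h}m .$$
The integrand is log-concave in $(s,z)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $Z(s)Z(-s)\le Z(0)^2$.

Write $\varphi_s=\varphi+sg+\Delta_s$. On $C_i$,
$$0\le\Delta_s\le\sum_{j\ne i}\big(s(g_j-g_i)-(\ell_i-\ell_j)\big)_+ .$$
Integrate the $j$th term by slicing along the hyperplanes $\{\ell_i-\ell_j=u\}$, $u\ge0$. The function $\rho1_{C_i}$ is bounded, compactly supported and upper semicontinuous. Hence the limit superior of its slice integral, as $u\downarrow0$, is at most $\int_{C_i\cap C_j}\rho$. Summing over $i$ and $j$ gives
$$\int\Delta_s\rho\le\tfrac12s^2\mathcal E_\rho(g)+o(s^2).$$
Since $e^{-\Delta_s/h}\ge1-\Delta_s/h$, we obtain, for both signs of $s$,
$$Z(s)\ge Z(0)+\frac{s^2}{2h^2}\Big(\int g^2\rho-h\,\mathcal E_\rho(g)\Big)-o(s^2).$$
Log-concavity now forces $\int g^2\rho\le h\,\mathcal E_\rho(g)$. As $m/e\le\rho\le m$ on $U$, this proves (5).

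**A partition.** Divide $[-2,2]^d$ into $k^d$ equal cubes. In each cube that contains a point of the form $z'+x_a$ with $z'\in C_a$, select one such pair $(z',a)$.

Given $z\in C_i$, take the selected pair in a cube containing $z+x_i$. Since $\ell_i(z')\le\ell_a(z')$,
$$0\le\varphi(z)-\ell_a(z)\le(x_i-x_a)\cdot(z-z')\le\tfrac14|(z+x_i)-(z'+x_a)|^2\le\frac{4d}{k^2}=:h .$$
For each selected index $a$, let $U_a$ be the part of the interior of $Q$ on which $\ell_a$ exceeds all other selected affine functions. These sets are open, convex and disjoint. There are at most $k^d$ of them, they cover $Q$ up to a null set, and $0\le\varphi-\ell_a\le h$ on $U_a$.

**The eigenvalues.** If $\int_{U_a}gm=0$ for every selected $a$, summing (5) gives $\|g\|^2\le eh\,\mathcal E(g,g)$. These are at most $k^d$ linear conditions. By the min-max principle, $\lambda_j\ge k^2/(4ed)$ whenever $j\ge k^d$. For $j\ge1$, take $k=\lfloor j^{1/d}\rfloor\ge j^{1/d}/2$. ∎

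## Appendix B: Proofs of Theorem 2 and Corollary 3

**Upper bound.** Divide $Q$ into $\lfloor1/\epsilon\rfloor^d$ equal cubes, and let $x_t$ be the center of a cube containing $\mu_t$. Then $\|\mu-x\|\le2\sqrt d\,\epsilon$ and $K\le\min(T,\epsilon^{-d})$. By (3) and Theorem 1, $R^*(\mu)\le C_d(n\epsilon^2+V(\epsilon))$.

**Two facts about arbitrary graphs.** For any $A$, put $v=W\mu$ and $b=\|\mu-v\|$. Then $\mathcal Lv=\mu-v$, so for real $f$,
$$\mathcal E(f,v)\le\|f\|\,b .\tag{6}$$
Cauchy–Schwarz, applied to $W^{1/2}g$ and $W^{-1/2}f$, gives
$$\langle g,Wg\rangle\ge\frac{|\langle g,f\rangle|^2}{\|f\|^2+\mathcal E(f,f)}.\tag{7}$$
We will take $g$ to be a function of $\mu$, which controls inner products. We will take $f$ to be the same function of $v$, which controls energy through (6).

**Lower bound.** Choose $\epsilon$ with $n\epsilon^2=\Psi/2$. The infimum defining $\Psi$ is unchanged if $\epsilon>1$ is allowed, so $V:=V(\epsilon)\ge\Psi/2$.

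List $\mathbb Z_{\ge0}^d$ as $\nu_0,\nu_1,\dots$ in order of increasing maximum norm. Then $\xi_j=\pi\nu_j$ satisfies $|\xi_j|\le\pi\sqrt d\,j^{1/d}$. For $0\le j<\min(T,\epsilon^{-d})$, define
$$g_j(t)=e^{\mathrm i\xi_j\cdot\mu_t},\qquad a_j=(1+\epsilon j^{2/d})^{-1},\qquad G=\sum_ja_j\langle g_j,\cdot\rangle g_j .$$
For $j\ne k$ we have $E|\langle g_j,g_k\rangle|^2=1/T$. Therefore
$$E\operatorname{tr}G^2\le V+\frac1T\Big(\sum_ja_j\Big)^2\le2V .$$
With probability at least $1-\eta$ we have $\operatorname{tr}G^2\le2V/\eta$. This event does not involve $A$. Fix $\mu$ in it, and take any $A$.

If $b\ge\epsilon/(\pi\sqrt d)$, then $R\ge nb^2\ge\Psi/(2\pi^2d)$.

Otherwise $|\xi_j|b\le1$ for each of our indices $j$. The unit vectors $f_j(t)=e^{\mathrm i\xi_j\cdot v_t}$ then satisfy
$$\operatorname{Re}\langle g_j,f_j\rangle\ge1-\tfrac12|\xi_j|^2b^2\ge\tfrac12 .$$
By (6) and $\|v\|\le\sqrt d$,
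$$\mathcal E(f_j,f_j)\le|\xi_j|^2\mathcal E(v,v)\le|\xi_j|^2\sqrt d\,b\le\pi d\,\epsilon j^{2/d}.$$
So (7) gives $\langle g_j,Wg_j\rangle\ge a_j/(4\pi d)$, and hence $\operatorname{tr}WG\ge V/(4\pi d)$. It follows that
$$R\ge\operatorname{tr}W^2\ge\frac{(\operatorname{tr}WG)^2}{\operatorname{tr}G^2}\ge\frac{\eta\Psi}{64\pi^2d^2}.$$

**The corollary.** Here $n\asymp T$. The term $n\epsilon^2$ increases in $\epsilon$ and $V(\epsilon)$ does not increase, so it suffices to find $\epsilon$ at which the two have the same order. Comparing the sum $V$ with an integral gives:

- For $d\le3$, take $\epsilon=T^{-2/(d+4)}$, where $V\asymp\epsilon^{-d/2}$.
- For $d=4$, take $\epsilon=(T^{-1}\log T)^{1/4}$, where $V\asymp\epsilon^{-2}\log T$.
- For $d\ge5$, take $\epsilon=T^{-1/d}$, where $V\asymp\epsilon^{-2}T^{1-4/d}$.

In each case $V\asymp T\epsilon^2$, which is the stated rate. ∎

## Appendix C: Proof of Lemma 5

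The case of one node is trivial, so let there be $K\ge2$ nodes. Multiplying the $w_i$ and dividing the $r_i$ by a common factor changes neither $\mathcal L$ nor $M\Omega$. We may therefore assume $M=\Omega$. For $H$ analytic near $1$, write $\mathcal D[H]=\frac14(H'(1)-H''(1))$.

**Transfer matrices.** Define
$$P_i=\begin{pmatrix}1&0\\ \zeta w_i&1\end{pmatrix},\qquad S_i=\begin{pmatrix}1&\zeta r_i\\0&1\end{pmatrix},\qquad\Theta(\zeta)=P_KS_{K-1}P_{K-1}\cdots S_1P_1 .$$
Applied to $(u_1,y_0)=(1,0)$, these factors perform the recursion
$$y_i=y_{i-1}+\zeta w_iu_i,\qquad u_{i+1}=u_i+\zeta r_iy_i .$$
For $\zeta\ne0$, the final value $y_K=\Theta_{21}$ vanishes exactly when $-\zeta^2$ is an eigenvalue of $\mathcal L$. The eigenvalues $\lambda_j$ of a path are simple, and $\Theta_{21}$ has degree $2K-1$. Hence
$$\Theta_{21}=M\zeta\prod_{j\ge1}(1+\zeta^2/\lambda_j),\qquad\mathcal D[\log\Theta_{21}]=\operatorname{tr}(I+\mathcal L)^{-2}-\tfrac12 .$$

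For $\operatorname{Re}\zeta\ge0$, neither the factors nor their transposes decrease $\operatorname{Re}(u\bar y)$ when applied to $(u,y)$. Let $F$ be half the sum of the entries of $\Theta$. Starting from $(1,1)$ and using $|u+y|^2\ge4\operatorname{Re}(u\bar y)$, we obtain
$$|F(\zeta)|\ge1\quad(\operatorname{Re}\zeta\ge0),\qquad F(0)=1,\qquad F'(0)=M .$$

Next,
$$\frac{2F}{\Theta_{21}}=\Big(1+\frac{\Theta_{11}}{\Theta_{21}}\Big)\Big(1+\frac{\Theta_{12}+\Theta_{22}}{\Theta_{11}+\Theta_{21}}\Big).$$
Both factors have positive real part for $\operatorname{Re}\zeta>0$, as one sees by applying $\Theta$ to $(1,0)$ and $\Theta^\top$ to $(1,1)$. So $\log(2F/\Theta_{21})$ is analytic in that half-plane, with imaginary part bounded by $\pi$. Its first two derivatives at $1$ are then bounded by an absolute constant, and
$$\operatorname{tr}(I+\mathcal L)^{-2}\le\mathcal D[\log F]+C.\tag{8}$$

**A contour integral.** All zeros of $F$ lie in the open left half-plane. Therefore $g=F'/F$ is analytic, with $\operatorname{Re}g\ge0$, on the closed right half-plane. Using the principal branch, set
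$$k(\zeta)=\frac{(1+\zeta^2/2)^{3/2}}{\zeta(1-\zeta^2)^2},\qquad\operatorname{Re}\zeta>0 .$$
At $\zeta=1$, the function $(\zeta-1)^2k(\zeta)$ has value $\frac14(3/2)^{3/2}$ and logarithmic derivative $-1$. The residue of $gk$ there is thus $-(3/2)^{3/2}\mathcal D[\log F]$.

Integrate $gk$ around the right half-plane, with an indentation at $0$. Since $gk=O(|\zeta|^{-3})$ at infinity, conjugate symmetry gives
$$(3/2)^{3/2}\,\mathcal D[\log F]=\frac M2+\frac1\pi\int_0^\infty\operatorname{Re}\big(g(\mathrm iy)k(\mathrm iy)\big)\,dy .$$

For $y>\sqrt2$, the boundary value
$$k(\mathrm iy)=-\frac{(y^2/2-1)^{3/2}}{y(1+y^2)^2}$$
is negative, so the integrand is non-positive.

For $0<y<\sqrt2$, we have $k(\mathrm iy)=-\mathrm i\,\omega(y)$, where
$$\omega(y)=\frac{(1-y^2/2)^{3/2}}{y(1+y^2)^2}$$
decreases to zero. Put $\Lambda(y)=\log|F(\mathrm iy)|\ge0$. Then $\Lambda'=\operatorname{Re}(\mathrm ig(\mathrm iy))$, and $\Lambda=O(y^2)$ at zero. This part of the integral equals
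$$-\int_0^{\sqrt2}\omega\Lambda'=\int_0^{\sqrt2}\omega'\Lambda\le0 .$$

Hence $\mathcal D[\log F]\le\frac12(2/3)^{3/2}M=\kappa M$. By (8), the lemma holds with $C$ in place of $1$.

**The additive constant.** Join $N$ copies of the path by edges of resistance $\eta$. Each new edge is a positive rank-one perturbation, so by interlacing it lowers the trace by at most $1$. Thus
$$N\operatorname{tr}(I+\mathcal L)^{-2}-(N-1)\le C+\kappa N\sqrt{M(\Omega+\eta)} .$$
Divide by $N$, and let $N\to\infty$ and $\eta\to0$. ∎

## Appendix D: Proof of Theorem 4

**Upper bound.** Let $q_-$ be the least $q$ with $\sum_{\mu_t\le q}w_t\ge1/n$. Let $q_+$ be the greatest $q$ with $\sum_{\mu_t\ge q}w_t\ge1/n$. Obtain $x_t$ by clipping $\mu_t$ to $[q_-,q_+]$. Then $n\|\mu-x\|^2\le8$.

Sort the distinct locations as $x_1<\dots<x_K$. Their cells are consecutive intervals $[z_{i-1},z_i]$, and the graph of $\epsilon\mathcal L_x$ is a path with resistances
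$$r_i=\frac{x_{i+1}-x_i}{\epsilon\,m(z_i)} .$$
The two end cells have mass at least $1/n$, and $m$ is monotone on each half of $[-1,1]$. Hence $m(z_i)\ge1/n$ for $1\le i<K$.

Let $\eta=n^{-1/10}\sqrt{\log n}$. Divide $\{m\ge1/n\}$ into $J=O(\eta^{-1}\log n)$ intervals, on each of which $\max m\le(1+\eta)\min m$. The cells contained in one interval form a subpath, and only $O(J)$ cells lie in no interval. Delete every edge that is not inside a subpath. This can only increase the trace in (3).

Consider a subpath whose interval has length $\Delta z$ and whose locations span $\Delta x$. It has $M\Omega\le(1+\eta)\Delta z\,\Delta x/\epsilon$. The lengths $\Delta z$ sum to at most $2$, and so do the spans $\Delta x$. By (3), Lemma 5 and Cauchy–Schwarz,
$$R^*(\mu)\le\big(\sqrt8+\pi\epsilon\sqrt n\big)^2+2\kappa\sqrt{(1+\eta)/\epsilon}+O(J).$$
Take $\epsilon=(\kappa/(2\pi^2n))^{2/5}$. Then
$$\pi^2n\epsilon^2+2\kappa\epsilon^{-1/2}=\tfrac52(8\pi^2n/729)^{1/5}=c_*n^{1/5},$$
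and the remaining terms are $O(n^{1/10}\sqrt{\log n})$.

**Lower bound: the means.** Fix $\alpha\in(0,\pi/2)$. On $[-1,1]$, put
$$p(x)=\frac{\cos^2\alpha x}{Z},\qquad\tau(x)=\frac{Z\tan\alpha x}{2\alpha},\qquad Z=\int_{-1}^1\cos^2\alpha x\,dx .$$
Then $\tau'=1/(2p)$ is bounded, and
$$\int\tau^2p=\frac{Z(2-Z)}{4\alpha^2}\le\frac1{4\alpha^2}.$$

Let $\beta=2/3^{3/2}$, $N=\lceil2(2\alpha^2n/\beta)^{1/5}\rceil$ and $\delta=2/N$. For $j=1,\dots,N$, give the mean $x_j=-1+(j-\frac12)\delta$ to a fraction $p_j=(1+o(1))\delta p(x_j)$ of the tasks. This is possible uniformly in $j$ because $T/N\to\infty$.

We will show that $R(\mu,A)\ge(\frac54\beta-o(1))N$ for every $A$. We may assume $R\le2N$, and all error terms below are uniform over such $A$. With $v$ and $b$ as in Appendix B, we then have $b^2\le2N/n=O(\delta^4)$. So $u=b/(2\alpha\delta^2)$ is bounded.

**Lower bound: the trial vectors.** For $\theta\in\frac{2\pi}N\{0,\dots,N-1\}$, let $\phi_\theta$ be the piecewise linear function on $[x_1,x_N]$ with
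$$\phi_\theta(x_j)=\frac{e^{\mathrm ij\theta}}{\sqrt{Np_j}} .$$
The vectors $g_\theta=\phi_\theta(\mu)$ are orthonormal. Since $Np_j=(2+o(1))p(x_j)$, we have, uniformly,
$$|\phi_\theta'|^2\le\Gamma_\theta\,\tau',\qquad\Gamma_\theta=\delta^{-2}(2-2\cos\theta+o(1)).$$

As $W$ is right-stochastic, each $v_t$ lies in $[x_1,x_N]$, and we may set $f_\theta=\phi_\theta(v)$. The Lipschitz bounds on $\phi_\theta$ and $\tau$ give
$$\|f_\theta-g_\theta\|=O(b/\delta)=o(1),\qquad\|\tau(v)\|\le\|\tau(\mu)\|+O(b)\le\frac1{2\alpha}+o(1).$$
By Cauchy–Schwarz,
$$|\phi_\theta(v_r)-\phi_\theta(v_s)|^2\le\Gamma_\theta\,(v_r-v_s)(\tau(v_r)-\tau(v_s)).$$
Summing over the edges and using (6),
$$\mathcal E(f_\theta,f_\theta)\le\Gamma_\theta\,\mathcal E(\tau(v),v)\le u(2-2\cos\theta)+o(1).$$

**Lower bound: conclusion.** By (7) and a Riemann sum for (4),
$$\operatorname{tr}W^2\ge\sum_\theta\langle g_\theta,Wg_\theta\rangle^2\ge N(\Phi(u)-o(1)).$$
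Also $nb^2=2\alpha^2n\delta^5Nu^2=N(\beta+o(1))u^2$. Hence
$$R\ge N\big(\beta u^2+\Phi(u)-o(1)\big).$$
The integral in (4) shows that $\Phi$ is convex, and the closed form gives $\Phi(\frac12)=-\Phi'(\frac12)=\beta$. So $\beta u^2+\Phi(u)$ has its minimum $\frac54\beta$ at $u=\frac12$.

Finally, $\frac54\beta N\ge\frac52(2\alpha^2\beta^4)^{1/5}n^{1/5}$, and this coefficient tends to $c_*$ as $\alpha\uparrow\pi/2$. ∎

## Appendix E: Proofs of Propositions 6 and 7

**Proposition 6.** Here $n=T$ and $B_{rs}=\gamma/(2(r-s)^2)$. Thus $\mathcal E(\mu,\mu)=\gamma(1-1/T)\ge\gamma/2$. Moreover,
$$|(\mathcal L\mu)_t|=\gamma\Big|\sum_{s\ne t}\frac1{t-s}\Big|\le\gamma\Big(1+\Big|\log\frac t{T+1-t}\Big|\Big),$$
so $\|\mathcal L\mu\|\le C\gamma$. The identity $\mathcal E(\mu,\mu)=\langle\mu-W\mu,(I+\mathcal L)\mu\rangle$ then gives $\|\mu-W\mu\|\ge c\min(\gamma,1)$.

The orthonormal vectors $g_j(t)=e^{2\pi\mathrm ijt/T}$, $0\le j<T$, satisfy
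$$\mathcal E(g_j,g_j)\le\frac{\gamma T}2\sum_{k\ge1}\frac{\min\{4,(2\pi jk/T)^2\}}{k^2}\le C\gamma j .$$
By (7) with $f=g=g_j$, we get $\operatorname{tr}W^2\ge\sum_{j<T}(1+C\gamma j)^{-2}\ge c\min(T,1/\gamma)$. Therefore
$$R\ge c\big(T\min(\gamma,1)^2+\min(T,1/\gamma)\big),$$
which implies both claims. ∎

**Proposition 7.** Write $\|g\|_1=\sum_iw_i|g_i|$. Let $f_0$ be convex and 1-Lipschitz, with subgradient $s_i$ at $x_i$. Then $f_0(x_i)-f_0(x_j)\le s_i\cdot(x_i-x_j)$, so
$$(\mathcal L_xf_0)_i\le|(\mathcal L_xx)_i| .$$
The weighted sum of the left side is zero. Hence $\|\mathcal L_xf_0\|_1\le2\|\mathcal L_xx\|\le2\pi\sqrt d$.

Being right-stochastic and self-adjoint, $W_\epsilon$ contracts $\|\cdot\|_1$. The bias therefore satisfies
$$\|\mu-W_\epsilon\mu\|_1=\epsilon\|W_\epsilon\mathcal L_xf\|_1\le4\pi\sqrt d\,\epsilon .$$
The noise contributes at most $(\operatorname{tr}W_\epsilon^2/n)^{1/2}$. For $d\le3$ and $\epsilon\le1$, Theorem 1 gives $\operatorname{tr}W_\epsilon^2\le C_d\epsilon^{-d/2}$. At $\epsilon=n^{-2/(d+4)}$, both contributions are at most $C_d\epsilon$. ∎

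## References

- F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.
- P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, 1981.
- G. Blanchard, J.-B. Fermanian and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.
- P.-Y. Chen and S. Liu. Bias-variance tradeoff of graph Laplacian regularizer. arXiv:1706.00544, 2017.
- A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 2023.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- J. Eckhardt and A. Kostenko. Trace formulas and inverse spectral theory for generalized indefinite strings. arXiv:2311.01189, 2023.
- M. Fathi. Stein kernels and moment maps. *Ann. Probab.*, 2019.
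- S. Feldman, M. R. Gupta and B. A. Frigyik. Multi-task averaging. arXiv:1107.4390, 2011.
- S. Feldman, M. R. Gupta and B. A. Frigyik. Revisiting Stein's paradox: multi-task averaging. *JMLR*, 2014.
- A. Green, S. Balakrishnan and R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529, 2021.
- J. Kitagawa, Q. Mérigot and B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *J. Eur. Math. Soc.*, 2019.
- M. G. Krein. On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability. *Amer. Math. Soc. Transl.*, 1955.
- P. Kröger. Upper bounds for the Neumann eigenvalues on a bounded domain in Euclidean space. *J. Funct. Anal.*, 1992.
- D. Martínez-Rego and M. Pontil. Multi-task averaging via task clustering. *SIMBAD*, 2013.
- Q. Mérigot, A. Delalande and F. Chazal. Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. *AISTATS*, 2020.
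- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- V. Sadhanala, Y.-X. Wang and R. J. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. *NIPS*, 2016.
- C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- M. Wardetzky, S. Mathur, F. Kälberer and E. Grinspun. Discrete Laplace operators: no free lunch. *Symposium on Geometry Processing*, 2007.
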